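# On the Tradeoff between Memory and Queries in Graph Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Graph traversal samples a uniform node of an n-node connected graph with n queries, but it stores every node. The Metropolis-Hastings random walk (MH) stores a constant number of nodes, but it can need about n² queries. We determine the worst-case tradeoff between these extremes, up to logarithmic factors. In our model, a query returns the names of all neighbors of a node but not their degrees, the names form an unknown subset of {1, …, n³}, and repeated queries are charged. We prove that every randomized crawler with S bits of memory needs Ω(n²/(S log⁴ n)) queries to sample a nearly uniform node, or to estimate the fraction of degree-one nodes. We then give a crawler that uses O(n² log³ n/S) queries, for S between a constant multiple of log² n and n. In particular, MH is worst-case optimal, up to logarithmic factors, among all crawlers with polylogarithmic memory. The lower bound also has a form that depends on the mixing time and the average degree.**

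## I. Introduction

The node set of an online network is usually hidden from those who want to measure it. They start from one known user and download the pages of users whose names they have learned. Two kinds of crawlers are used to obtain unbiased samples in this way [1], [2]. A complete traversal downloads each page once, but needs memory proportional to the network. A random walk needs almost no memory, but wastes many of its downloads.

Li, Yu, Qin, Mao and Jin [1] identified three forms of this waste. The re-weighted random walk (RW) deviates from the uniform distribution, the Metropolis-Hastings walk (MH) rejects samples, and the maximum-degree walk (MD) repeats them. Their RCMH and GMD algorithms exchange one drawback for another, and their optimized versions also remember the previous node, following [3]. It is natural to ask whether a better use of a small memory could remove all three drawbacks, and if not, how much memory is needed.

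**Our contributions.** We answer both questions in the model of Section II. A query there returns a full list of neighbor names without their degrees, and every query is charged.

First, we prove that degree bias is forced by small memory. Let log n ≤ d, τ ≤ n, and put

$$\mu=\min\Big\{d,\ \frac{n}{S\log^4 n}\Big\}.\tag{1}$$

On graphs with at most n nodes, average degree O(d) and mixing time O(τ), a crawler with S bits needs Ω(τμ) queries to produce one nearly uniform node. Collecting a uniform set of K nodes needs Ω(Kμ) queries, even when the mixing time is constant. The crawler need not be a walk. It may jump, hash, sketch, guess names and compute without limit.

Second, we propose the landmark Metropolis-Hastings (LMH) algorithm. It samples from every connected graph with S bits and O(n² log³ n/S) queries, for C log² n ≤ S ≤ n and a suitable constant C. Thus the optimal worst-case product of memory and queries is n², up to logarithmic factors, over the whole range from MH to traversal.

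**Organization.** Section II defines the model and reviews known bounds. Section III proves the lower bound. Section IV presents LMH, and Section V concludes.

**Further related work.** The closest lower bound is due to Chierichetti and Haddadan [5]. They show that Ω(τd) queries are needed, regardless of memory, when d = ω(log n) and τ = o(n/d²). This matches the upper bound of [4] up to logarithmic factors. A bound that ignores memory cannot exceed n, whereas ours reaches n²/polylog(n). We borrow from [5] the device of hiding many nodes in stars. Ben-Eliezer et al. [7] study the collection of many samples and prove a lower bound for samplers based on simple random walks.

Time-space tradeoffs have also been studied for s-t connectivity. Broder et al. [8] introduced short walks between landmarks. Kosowski [9] combined landmarks with MH to obtain time Õ(max{n²/S, m}) on graphs with m edges, where Õ hides logarithmic factors. LMH builds on these ideas and on the use of random dominating sets for high-degree nodes [13]. The algorithms of [8], [9] draw landmarks from a known node set, which a crawler lacks, and the term m can itself be of order n². LMH removes both obstacles. Edmonds [10] proved a slightly superlinear lower bound for jumping automata, a restricted model that moves along one edge at a time.

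Our lower bound starts from the method of Borodin and Cook [11], which cuts a computation into blocks and takes a union bound over memory states (see [12] for a recent use). The new step is to apply it at logarithmically many block lengths, each comparing two consecutive degree scales, and to chain the resulting inequalities.

## II. Background and Motivation

Let G = (V, E) be a simple, connected, undirected graph with at most n nodes, where n is known and sufficiently large. The nodes have distinct names in {1, …, n³}. We write $d_u$ for the degree of u, and N[X] for a set X together with its neighbors. The mixing time of G is that of its lazy simple random walk. Logarithms are to base 2, and Λ is the least power of two with Λ ≥ log n.

A *query* of a name u returns the *page* of u, which consists of the sorted names of its neighbors and a value f(u) ∈ [0, 1]. It returns ⊥ if u is not a node.

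A *crawler with S bits and T queries* is given the name of a seed node. Between queries it keeps a state in $\{0,1\}^S$, with S ≥ 1 and a fixed initial state. The next name is a function of the state. The next state is a function of the state and the returned page. Any cache of pages is therefore part of the state.

For the lower bound, these functions are arbitrary and may also depend on the time, the seed and an unlimited random string. The final output may depend on all pages ever returned. Our upper bound uses none of these allowances.

An *ε-sampler* for a class of graphs outputs a node whose distribution is within total variation distance ε of uniform. An *ε-estimator* outputs $\sum_u f(u)/|V|$ to within ε with probability at least 2/3. Both guarantees must hold for every graph in the class, every naming and every seed.

**Graph traversal.** Breadth-first search solves both problems with n queries and O(n log n) bits.

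**Simple random walk.** Suppose that the mixing time is at most τ and the average degree is d. Walk for O(τ log n) steps, accept the current node u with probability $1/d_u$, and otherwise repeat. This gives a sampler with O(log n) bits and Õ(τd) queries [4].

**Metropolis-Hastings random walk.** At u, MH proposes a uniform neighbor v and accepts it with probability $\min\{1,d_u/d_v\}$. Its hitting times are O(n²) [6], so its lazy version mixes in O(n²) steps [14, Ch. 10]. For fixed ε, it solves both problems with O(log n) bits and O(n²) queries.

Both walks use only one name from each page, although a page can contain almost n names. Can a small-memory crawler profit from the rest of the page? And how quickly does the cost fall as the memory grows? The next two sections answer these questions.

## III. The Lower Bound

We first construct a random graph on which a crawler rarely reaches the low-degree nodes. We then hide most of the graph behind a few of those nodes.

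**The basic idea.** Suppose a page lists a node of degree either j or 2j, and the two kinds are equally numerous. The second kind is about twice as likely. A crawler that reads far fewer than n/j pages cannot improve these odds before querying the node, even with unlimited memory. Its earlier work enters such a block of queries through only S bits. Hence each node of degree j that it finds costs about two nodes of degree 2j. The same argument, with blocks half as long, charges each of those to two nodes of degree 4j, and so on.

### A. Degree bias of an arbitrary crawler

Let d be an integer with log n ≤ d ≤ n/log⁴ n. Let r be the largest power of two not exceeding n/100, and let h be the largest integer with $2^h\le d\Lambda$. Put

$$\nu=\frac{r}{8\Lambda},\qquad q=\frac{\nu}{n^2},\qquad p_\ell=\frac{2^\ell}{r}\quad(0\le \ell\le h).$$

For large n we have $2^h\le r/\Lambda$, h + 1 ≤ Λ, (h + 1)q ≤ 1/2 and q ≤ 1/r.

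The random graph $G_0$ has r *rows* and d *hubs*, all with fixed names. Every hub is adjacent to every row, and the seed is a fixed hub. Fix a pool Y of n² other names, and treat its members independently as follows.

1. A name y receives class ℓ with probability q, for each ℓ = 0, …, h. Otherwise it receives no class.
2. A name of class ℓ is joined to each row independently with probability $p_\ell$.
3. If y is joined to at least one row, it becomes a node, called a *column*. Otherwise it is not a node.

Throughout this section f(u) is the indicator of $d_u=1$, so it adds no information to a page.

*Theorem 3.1:* For every crawler with S bits and T queries, the expected number of distinct class-0 names that it queries in $G_0$ is O(T/(μ log n)).

*Proof:* We may fix the random string of the crawler. Put δ = 1/Λ and θ = 1/(2(1 − δ)). For 0 ≤ ℓ < h, cut the T queries into consecutive *ℓ-blocks* of length

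$$b_\ell=\delta/p_{\ell+1}=r/(\Lambda 2^{\ell+1}),$$

where the last block may be shorter. These lengths are positive integers, and the (ℓ + 1)-blocks refine the ℓ-blocks.

Count the distinct class-ℓ names queried within each ℓ-block, and let $D_\ell$ be the expected sum of these counts. Set $D_h=T$. It suffices to bound $D_0$.

*Step 1: one query.* Fix an ℓ-block and a state σ. Run the crawler through this block from σ on the random graph $G_0$, without conditioning on σ being its true state. This run is a deterministic decision tree of depth at most $b_\ell$. For the analysis, reveal the class of each name in Y when it is queried.

A row query reveals one adjacency bit of every name in Y. A query in Y reveals information about that name only. Other queries reveal nothing. Every history is therefore an intersection of events that each concern one name, and the names remain independent given the history.

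Suppose that the next query is a name y ∈ Y not yet queried in this block. Suppose also that t distinct rows have been queried in the block, and that a of them list y. The conditional probability that y has class j is proportional to

$$q\,p_j^{\,a}(1-p_j)^{t-a}.$$

The corresponding weight for having no class is 1 − (h + 1)q if a = 0, and zero otherwise.

Let α and β be the conditional probabilities of classes ℓ and ℓ + 1. If a ≥ 1, then

$$\beta/\alpha\ \ge\ 2(1-p_{\ell+1})^{b_\ell}\ \ge\ 2(1-\delta).$$

If a = 0, then α ≤ 2q. In both cases,

$$\alpha\le\theta\beta+2q.\tag{2}$$

*Step 2: one block.* Let $A_\sigma$ and $B_\sigma$ be the numbers of distinct names of classes ℓ and ℓ + 1 queried in this run. Define

$$Z_\sigma=(1+\delta)^{A_\sigma}(1-\theta\delta)^{B_\sigma}.$$

By (2), a new query in Y multiplies this product by a factor with conditional mean 1 + δα − θδβ ≤ 1 + 2qδ. Other queries leave it unchanged. For a block of length b, it follows that $\mathbb E Z_\sigma\le e^{2q\delta b}$.

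The true state σ\* at the start of the block depends on $G_0$. However, $Z_{\sigma^*}\le\sum_\sigma Z_\sigma$ holds for every graph. Jensen's inequality gives

$$\mathbb E\ln Z_{\sigma^*}\le S+2q\delta b.\tag{3}$$

For the first block the state is fixed, so the term S can be omitted.

*Step 3: one scale.* Sum (3) over the ℓ-blocks. At most $T/b_\ell$ of them are not the first. Refining blocks can only increase a sum of distinct counts, so the expected sum of the $B_{\sigma^*}$ is at most $D_{\ell+1}$. This is also true when ℓ + 1 = h, since $D_h=T$. Hence

$$\ln(1+\delta)\,D_\ell\le-\ln(1-\theta\delta)\,D_{\ell+1}+ST/b_\ell+2q\delta T.$$

We have ln(1 + δ) ≥ δ(1 − δ) ≥ δ/2 and −ln(1 − θδ) ≤ θδ/(1 − δ). Using q ≤ 1/r, we obtain

$$\frac{D_\ell}{2^\ell}\ \le\ (1-\delta)^{-3}\,\frac{D_{\ell+1}}{2^{\ell+1}}+\frac{8ST\Lambda^2}{r}.\tag{4}$$

*Step 4: all scales.* The additive term in (4) does not depend on ℓ. Since h ≤ Λ − 1, we have $(1-\delta)^{-3h}\le e^3$. Iterating (4) yields

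$$D_0\le e^3\Big(\frac{T}{2^h}+\frac{8ST\Lambda^3}{r}\Big).$$

The theorem follows from $2^h>d\Lambda/2$, r > n/200 and log n ≤ Λ < 2 log n. ■

### B. Lower bounds for graph sampling

Call $G_0$ *typical* if it has at most r/6 columns, at least ν/2 of them have class 0, and no row is adjacent to more than 2d columns.

These counts are binomial. Their means are, respectively, at most r/8, at least (1 − 1/e)ν, and at most $\nu 2^{h+1}/r\le d/4$. By the Chernoff bound, the first two conditions fail with probability o(1), and a given row violates the third with probability at most $2^{-2d}\le n^{-2}$. Thus $G_0$ is typical with probability 1 − o(1).

Let log n ≤ τ ≤ n. From a typical $G_0$ we build a graph $G_1$. Put

$$g=\lceil r/(64\tau)\rceil,\qquad w=\lceil 40r/g\rceil.$$

Then g ≤ ν/2, g ≤ 2n/τ and w = O(τ). Choose g class-0 columns uniformly at random, and call them *doors*. Attach w new leaves to each door. Give these leaves distinct uniformly random names outside Y and the fixed names. At least n³/2 names are available.

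A typical $G_0$ has between r and 2r nodes, and $G_1$ adds between 40r and 41r leaves. The fraction of degree-one nodes is therefore at most 1/6 in $G_0$. In $G_1$, the new leaves form at least 20/21 of the nodes.

*Lemma 3.2:* If $G_0$ is typical, then $G_0$ and $G_1$ are connected, have at most n nodes, and have average degree at most 6d. Their mixing times are O(1) and O(τ), respectively.

*Proof:* Connectivity is clear, and 43r ≤ n. The graph $G_0$ has at most 3dr edges and at least r nodes. Each new leaf adds one node and one edge, which preserves the bound 6d.

For the mixing time, call each move of the lazy walk from a hub to a row a *renewal*. After a renewal the walk is at a uniform row, independently of the past. So the cycles between renewals are independent and identically distributed.

Let H be the largest expected time to the next renewal, over all starting nodes. A move from a row leads to a hub with probability at least 1/3. From a column or a new leaf, the expected time to reach a row is O(1) in $G_0$ and O(w) in $G_1$. Hence H is O(1) and O(τ), respectively.

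Let X be a set with stationary probability π(X) ≥ 1/4. Let M be the mean cycle length, and let p be the probability that a cycle meets X. The mean time that a cycle spends in X is π(X)M, and it is at most pH. By Wald's identity, the cycles up to and including the first one that meets X have expected total length M/p ≤ 4H. So X is hit in expected time at most 5H from any node.

The mixing time of a lazy reversible chain is at most an absolute constant times the largest expected hitting time of a set of stationary probability at least 1/4 [15]. This proves the lemma. ■

Let 𝒢(n, d, τ) be the class of connected graphs with at most n nodes, average degree at most 6d and mixing time at most Cτ, where C is the constant in Lemma 3.2.

*Theorem 3.3:* There is a constant c > 0 such that the following holds for all large n and all integers d, τ between log n and n. Consider a crawler with S bits and T queries, and define μ by (1).

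(a) If it is a 1/3-sampler for 𝒢(n, d, τ), or a 1/3-estimator of the fraction of degree-one nodes on this class, then T ≥ cτμ.

(b) If it queries each node with probability at least ρ on every graph in 𝒢(n, d, 1), then T ≥ cρnμ.

*Proof:* If d > n/log⁴ n, replace d by ⌊n/log⁴ n⌋. This shrinks the class and changes μ by a factor of at most two. Condition on $G_0$ being typical, which at most doubles the bound of Theorem 3.1.

(a) Run the crawler on $G_0$ and $G_1$ with the same random string. The runs coincide unless the run on $G_0$ queries a door or the name of a new leaf. Given $G_0$, the doors and the new names are independent of that run.

Each class-0 column is a door with probability at most 2g/ν = O(log n/τ). Each name belongs to a new leaf with probability at most 82r/n³ ≤ n⁻². By Theorem 3.1, the runs differ with probability at most

$$O\big(T/(\tau\mu)\big)+T/n^2.$$

If T < cτμ and c is small, this is less than 1/10, because τμ ≤ n².

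A 1/3-sampler on $G_1$ outputs a new leaf with probability at least 20/21 − 1/3 > 1/2. The run on $G_0$ outputs the name of a new leaf with probability at most n⁻². This is a contradiction.

A 1/3-estimator outputs a value at most 1/2 on $G_0$ with probability at least 2/3. It outputs a value greater than 1/2 on $G_1$ with probability at least 2/3. The runs must then differ with probability at least 1/3, which is again a contradiction.

(b) The expected number of distinct class-0 columns queried in $G_0$ is at least ρν/2 = Ω(ρn/log n). Comparing this with Theorem 3.1 proves the claim. ■

A crawler whose queries include a uniform set of K nodes has ρ ≥ K/n. By the proof of (b), it pays Ω(μ) queries per sample on the graphs $G_0$. When S ≤ n/(d log⁴ n), this is Ω(d). Rejection, repetition and re-weighting are thus different ways of paying for a bias that no such crawler can avoid. In the same range of S, part (a) shows that the Õ(τd) cost of the simple random walk is optimal up to logarithmic factors, even when τd is far larger than n.

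*Corollary 3.4:* On graphs with at most n nodes, a crawler with S bits needs Ω(n²/(S log⁴ n)) queries for either task in Theorem 3.3(a). The same bound holds for deciding, with error at most 1/3, whether two given nodes of a possibly disconnected graph are connected.

*Proof:* For the first statement, take d = τ = n.

For the second, take two independent copies of $G_0$ on disjoint names, built for ⌊n/2⌋ with the largest allowed d. The given nodes are the two seeds. Condition on both copies being typical. Compare their disjoint union with the graph obtained by joining a uniform class-0 column of one copy to a uniform class-0 column of the other.

Theorem 3.1 applies to each copy, because the other copy can be treated as part of the random string. The run on the disjoint union therefore queries an endpoint of the new edge with probability O(T/(nμ)). A correct crawler must do so with probability at least 1/3. ■

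## IV. The LMH Algorithm

We now show that the bound of Corollary 3.4 for sampling and estimation can be attained up to logarithmic factors. The algorithm has one parameter k, a power of two with 1 ≤ k ≤ n.

**The basic idea.** A hash function declares about (n/k) log n nodes to be landmarks, and the crawler stores each landmark that it sees. Every node of degree at least k is likely to be a landmark or adjacent to one. A second hash function divides the names into k buckets, each small enough to fit in memory.

Working bucket by bucket, the crawler lists the nodes within distance two of its new landmarks. This handles the dense parts of the graph at a cost that does not depend on their number of edges. The remaining nodes have small degrees, and MH walks explore them.

### A. LMH algorithm and theoretical analysis

Each name is a *landmark* with probability min{1, 32Λ/k} and is assigned to a uniform one of k *buckets*. Both assignments are 4Λ-wise independent. Random polynomials over a binary field provide them using O(log² n) stored bits. The seed s is also declared a landmark.

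A node is *anchored* if it is a landmark or is adjacent to one. Otherwise it is *free*. A node's page shows which case holds. Let W be the set of anchored nodes.

*Lemma 4.1:* With probability 1 − O(n⁻³), the following hold.

(i) There are O(nΛ/k) landmark nodes, and each bucket contains O(n/k + Λ) nodes.

(ii) Every free node has degree less than k. It also has a path to W whose nodes, apart from the last, are free and have total degree at most 3k.

*Proof:* Let X be a sum of t-wise independent indicators with mean M, where t ≥ 4 is even. The inequality of Bellare and Rompel [16] states that

$$\Pr(|X-M|\ge A)\le 8\big((tM+t^2)/A^2\big)^{t/2}.$$

For t = 4Λ and A = max{M, 32Λ}, the right side is at most 8n⁻⁴. A union bound gives (i). The inequality also shows that a fixed set of at least k nodes contains no landmark with probability at most 8n⁻⁴.

For each node y, fix a shortest path $y=y_0,y_1,\ldots$ to s, and put $U_i=N[\{y_0,\ldots,y_i\}]$. With probability 1 − O(n⁻³), for every y, the first $U_i$ of size at least k contains a landmark, if there is such an i.

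Suppose that y is free, and let $y_j$ be the first anchored node on its path. Then $U_{j-1}$ contains no landmark, so $|U_{j-1}|<k$. In particular $d_y<k$. Any node is adjacent to at most three nodes of a shortest path, so $\sum_{i<j}d_{y_i}\le 3k$. ■

From now on, fix hash functions that satisfy Lemma 4.1.

An *absorbed walk* starts at a free node. At u, it proposes a uniform neighbor v and queries it. If v is anchored, the walk ends at v. Otherwise it moves to v with probability $\min\{1,d_u/d_v\}$, and stays at u if not. Each step takes at most two queries.

Put λ = 120kΛ. In Algorithm 1, the seed is recorded at the start. Whenever a node u is queried, all landmarks in N[{u}] are recorded.

**Algorithm 1** LMH algorithm

```
 1: F_1 ← {s};  i ← 1;
 2: while F_i is not empty do                          (phase i)
 3:    for each bucket β do
 4:       X_2 ← ∅;
 5:       for each bucket α do
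 6:          Query each node of F_i; let X_1 be the part of N[F_i] in α;
 7:          Query each node of X_1; add the part of N[X_1] in β to X_2;
 8:       for each y in X_2 do
 9:          Query y;
10:          if y is free then
11:             for each neighbor v of y do
12:                Query v;
13:                if v is anchored then
14:                   Run Poisson(λ/d_y) independent absorbed walks from y;
15:    F_(i+1) ← the landmarks first recorded in phase i;  i ← i + 1;
```

Line 11 obtains each neighbor by querying y again. The crawler stores only the hash functions, the recorded landmarks, the sets $X_1$ and $X_2$, and O(1) names and counters. By Lemma 4.1(i), this takes O((n/k) log² n) bits.

We analyze the walks as an electrical network. Give an edge uv between free nodes the conductance $\kappa_{uv}=1/\max\{d_u,d_v\}$. Give an edge between a free node u and an anchored node v the conductance $1/d_u$. All other pairs have conductance zero. For a function φ on V, let

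$$\mathcal E(\varphi)=\sum_{\{u,v\}}\kappa_{uv}\big(\varphi(u)-\varphi(v)\big)^2.$$

By the Cauchy-Schwarz inequality, a path from u to v with resistance $R=\sum 1/\kappa$ gives

$$(\varphi(u)-\varphi(v))^2\le R\,\mathcal E(\varphi).\tag{5}$$

If every edge of a path has a free endpoint, then its resistance is at most twice the total degree of its free nodes.

Let Q be the transition matrix of the absorbed walk, restricted to the free nodes. It is symmetric, with off-diagonal entries $\kappa_{uv}$. Every free node has a path to W, so $\Gamma=(I-Q)^{-1}$ exists and is symmetric. The entry Γ(y, z) is the expected number of visits to z starting from y.

Let a(y) be the fraction of the neighbors of y that are anchored. Then (I − Q)**1** = a, and hence

$$\sum_y a(y)\,\Gamma(y,z)=1\quad\text{for every free } z.\tag{6}$$

*Lemma 4.2:* The expected number of queries of Algorithm 1 is O(nk log n).

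*Proof:* Put $A_i=N[F_i]$ and $B_i=N[A_i]$. In phase i, line 8 lists each node of $B_i$ exactly once. We first bound the number of phases in which a node y is listed. Let i be the first such phase.

If y is free, then all its neighbors are queried in phase i. So every landmark within distance two of y is recorded by the end of that phase, and y is not listed after phase i + 1.

If y is anchored, then querying it records a landmark in N[{y}]. Thus $y\in A_j$ for some j ≤ i + 1, and all its neighbors are queried in phase j. So y is not listed after phase i + 2.

It follows that $\sum_i|A_i|\le\sum_i|B_i|\le 3n$. The sets $F_i$ are disjoint, so lines 6 and 7 cost

$$\sum_i\big(k^2|F_i|+k|A_i|\big)=O(nk\Lambda).$$

Line 9 costs at most 3n. Lines 11 and 12 cost O(nk), since free nodes have degree less than k.

Each listing of a free node y starts Poisson(λa(y)) walks, and y is listed at most twice. Generate two independent collections of walks for every free node in advance, whether or not they are used. By (6), their expected total number of steps is

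$$2\lambda\sum_{y,z}a(y)\Gamma(y,z)\le 2\lambda n=O(nk\Lambda).$$

This completes the proof. ■

*Lemma 4.3:* Algorithm 1 queries every node with probability 1 − O(n⁻³).

*Proof:* For each edge between an anchored node v and a free node y, generate in advance the walks that line 14 would run for this edge at the first listing of y. We say that these walks *belong to* v.

Form a directed graph D on W. It has an arc from v to v′ if the two are adjacent in G, or if a walk belonging to v ends at v′.

If an anchored node v is ever queried, then it lies in some $A_i$. All its neighbors are listed in that phase, so all walks belonging to v are run by the end of it. Hence every node reachable from s in D is queried.

*Step 1: the cuts are large.* For v ≠ v′, the number of walks that belong to v and end at v′ is Poisson with mean λγ(v, v′), where

$$\gamma(v,v')=\sum_{y,z\text{ free}}\kappa_{vy}\,\Gamma(y,z)\,\kappa_{zv'}=\gamma(v',v).$$

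By Poisson thinning, these numbers are independent over ordered pairs.

Partition W into nonempty sets $W_0$ and $W_1$ with no edge of G between them. Let φ be the indicator of $W_1$ on W. At a free node, let φ be the probability that the absorbed walk ends in $W_1$. Then φ is harmonic at the free nodes, and summation by parts gives

$$\mathcal E(\varphi)=\sum_{v\in W_0}\sum_{y\text{ free}}\kappa_{vy}\varphi(y)=\sum_{v\in W_0,\ v'\in W_1}\gamma(v,v').$$

Assign to each free node the endpoint of its path from Lemma 4.1(ii), and assign each anchored node to itself. Since G is connected, some edge has its endpoints assigned to different parts. At least one of these endpoints is free.

This edge and the two assigned paths contain a path from $W_0$ to $W_1$ of resistance at most 2(3k + 3k) = 12k. By (5),

$$\sum_{v\in W_0,\ v'\in W_1}\gamma(v,v')\ge\frac1{12k}.\tag{7}$$

*Step 2: all anchored nodes are reached.* Let D′ be the undirected graph on W that contains the edges of G within W, and contains each other pair independently with probability $1-e^{-\lambda\gamma(v,v')}$. A search from s tests each unordered pair at most once, from a reached node to an unreached one. So the set reachable from s in D has the same law as the component of s in D′. This coupling is standard [17].

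Generate the random edges of D′ in 10Λ independent rounds, each with 12k in place of λ. Suppose that there are J ≥ 2 components before a round. By (7), each of them gains an outgoing edge with probability at least 1 − 1/e > 1/2. The number of components falls by at least half the number that gain such an edge. Its expected value after the round is therefore at most 3J/4.

Thus the expectation of J − 1 shrinks by a factor of at most 3/4 in every round. The probability that D′ is disconnected is at most $n(3/4)^{10\Lambda}\le n^{-3}$.

*Step 3: all free nodes are reached.* Let z be free. The walk from y visits z with probability Γ(y, z)/Γ(z, z). By (6), the number of generated walks that visit z is Poisson with mean λ/Γ(z, z).

The function Γ(·, z), extended by zero on W, has energy Γ(z, z). Applying (5) to the path of Lemma 4.1(ii) gives Γ(z, z) ≤ 6k. So no generated walk visits z with probability at most $e^{-20\Lambda}$.

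When all of W is reachable in D, all generated walks are run. A union bound over z completes the proof. ■

### B. LMH algorithm for graph sampling

Algorithm 1 may query different nodes very different numbers of times. Min-wise hashing removes this bias. We use the following result of Indyk [18]. For fixed η > 0, there is a random hash function on the names, described by O(log n) bits, such that each member of any fixed set X is its unique minimizer with probability at least (1 − η)/|X|.

*Theorem 4.4:* Fix ε > 0. There is a constant $C_\varepsilon$ such that, whenever $C_\varepsilon\log^2 n\le S\le n$, there are an ε-sampler and an ε-estimator for all connected graphs with at most n nodes that use S bits and O(n² log³ n/S) queries.

*Proof:* Choose k = Θ(n log² n/S) so that the memory bound of Algorithm 1 is at most S/2. Stop a run if it exceeds this bound, or if it exceeds 100 times the query bound of Lemma 4.2.

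By Lemmas 4.1–4.3 and Markov's inequality, a run queries every node with probability at least 0.9. This remains true if each Poisson variable and coin is generated to within total variation distance n⁻¹⁰. A constant number of independent runs, depending on ε, therefore query every node with probability at least 1 − min{ε/2, 1/10}. They use O(nk log n) = O(n² log³ n/S) queries.

To sample, draw an independent min-wise hash function with η = ε/4, and keep the queried node of smallest hash value. Given that all nodes are queried, this node is within distance ε/4 of uniform.

To estimate, keep O(1/ε²) such nodes using independent hash functions. Store their f-values to precision ε/4, and return the mean. Given that all nodes are queried, these values are independent and each has bias at most ε/2. Chebyshev's inequality completes the proof. ■

*Corollary 4.5:* There is a constant C′ such that the following holds for C′ log n ≤ S ≤ n. Let T\*(n, S) be the least number of queries of a 1/3-sampler with S bits for all connected graphs with at most n nodes. Then

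$$\Omega\Big(\frac{n^2}{S\log^4 n}\Big)\ \le\ T^*(n,S)\ \le\ O\Big(\frac{n^2\log^3 n}{S}\Big).$$

The same bounds hold for 1/3-estimators.

*Proof:* Combine Corollary 3.4 with Theorem 4.4. For S = O(log² n), the upper bound is attained by lazy MH. ■

**Discussion.** The lower bound relies on two features of the model. The valid names form a sparse unknown set, so the bound does not apply to an input whose nodes are numbered 1, …, n. Also, a page does not show the degrees of the neighbors, which is the information that MH pays for when it rejects a proposal. We have not determined the tradeoff when these degrees are visible. Nor have we shown that Theorem 3.3(a) is tight when S is much larger than n/d and τ is much smaller than n.

## V. Conclusion

For crawlers that receive neighbor lists and pay for every query, we have shown that the optimal worst-case product of memory and queries for uniform sampling is n², up to logarithmic factors. MH and graph traversal are the two ends of this tradeoff, and LMH attains the points between them. The lower bound comes from graphs with nodes at every degree scale, on which every crawler with small memory is biased toward high degrees. In the worst case, the drawbacks identified in [1] can be exchanged for one another, but removing their cost requires memory.
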